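\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\disc}{\mathrm{disc}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbf{A}}

\title{Tight Subsidy Bounds for Equitability with Envy-Freeness\\ under Binary Additive Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much money makes a complete allocation of $m$ indivisible goods among $n$ agents both equitable and envy-free, when no good is worth more than one. Either property alone costs at most $n-1$, while the two together can cost $(n-1)m$. First, for binary additive valuations in which all agents approve equally many goods, we show that the worst-case subsidy is
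\[
\Theta\big(n\cdot\min\{m^{4/7},\,n^{4/3}\}\big).
\]
It is therefore bounded independently of $m$, but can be of order $n^{7/3}$. Second, for binary additive valuations with arbitrary totals, we approximate the minimum subsidy within an additive $O(n^{5/2})$ in randomized polynomial time. This order is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Both results extend to restricted additive valuations. Finally, for general additive or matroid rank valuations with equal totals and $n\ge3$, the worst case remains of order $nm$.
\end{abstract}

\section{Introduction}

When goods are shared among people with different tastes, an agent may raise two complaints. She may prefer another agent's share to her own, or she may be less satisfied with her share than the other agent is with his. \emph{Envy-freeness} (EF) excludes the first complaint and \emph{equitability} (EQ) the second. Indivisible goods guarantee neither, as two heirs and one painting show. A standard remedy is a \emph{subsidy} paid by a third party. For additive goods worth at most one each, a total of $n-1$ is enough for EF \cite{BDNSV}. Wang and Wei \cite{WW} show that the same amount is enough for EQ.

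Achieving both with the same payments can be far more expensive: the worst case is $(n-1)m$ \cite{Aziz,WW}. For example, suppose that one agent values every good at one and the others value nothing. She must then receive all the goods, and everybody else must be paid $m$.

This example is binary, but its agents have very different totals. Wang and Wei avoid other impossibility results either by normalizing the totals or by assuming binary marginals. For EQ together with EF, however, their bound is $(n-1)m$ in every class of goods they treat. This leaves two questions.
\begin{quote}
\emph{How far can the bound $(n-1)m$ be lowered when valuations are both binary and normalized? Without normalization, how close can an efficient algorithm come to the minimum subsidy of a binary instance?}
\end{quote}

\subsection{Our Contribution}

We answer both questions for additive valuations, up to constant factors that we do not optimize. Table~\ref{tab} lists the results.

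\begin{table}[ht]
\centering\small
\begin{tabular}{l|c|c}
\toprule
Valuations & Lower bound & Upper bound\\
\midrule
\multicolumn{3}{c}{\emph{Worst-case subsidy, normalized instances}}\\
\midrule
Binary or restricted additive & $\Omega(n\min\{m^{4/7},n^{4/3}\})$ (Thm~\ref{thm:lower}) & $O(n\min\{m^{4/7},n^{4/3}\})$ (Thm~\ref{thm:upper})\\
Matroid rank ($m$ even) & $(n-2)m/2$ (Prop~\ref{prop:beyond}) & $(n-1)m$ \cite{WW}\\
Additive & $(n-2)(m-1)/2$ (Prop~\ref{prop:beyond}) & $(n-1)m$ \cite{WW}\\
\midrule
\multicolumn{3}{c}{\emph{Additive error in randomized polynomial time, arbitrary totals}}\\
\midrule
Binary or restricted additive & $\Omega(n^{5/2})^{\dagger}$ (Thm~\ref{thm:hard}) & $O(n^{5/2})$ (Thm~\ref{thm:approx})\\
\bottomrule
\end{tabular}
\caption{EQ and EF with the same payments, for goods. The bound $\dagger$ assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$.}
\label{tab}
\end{table}

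For normalized instances, we prove the following.
\begin{itemize}
\item For all $n\ge2$ and $m\ge1$, some binary additive instance needs subsidy $\Omega(n\min\{m^{4/7},n^{4/3}\})$. In this instance, indivisibility causes a small error in the bundles of most agents, and a few agents have to absorb all these errors together.
\item A randomized polynomial-time algorithm matches this bound, even for restricted additive valuations.
\end{itemize}
For instances with arbitrary totals, we prove the following.
\begin{itemize}
\item It is NP-hard, under randomized reductions, to tell binary additive instances that need no subsidy from those that need $\Omega(n^{5/2})$.
\item An additive error of $O(n^{5/2})$ is achievable for restricted additive valuations.
\end{itemize}

\subsection{Related Work}

Halpern and Shah \cite{HS} study subsidies for EF and prove the bound $n-1$ for binary additive goods. It was extended to additive goods in \cite{BDNSV} and to additive mixtures of goods and chores in \cite{LMS}. Caragiannis and Ioannidis \cite{CI} consider additive approximations of the minimum subsidy for EF.

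The closest works are those of Aziz \cite{Aziz} and Wang and Wei \cite{WW}. They characterize the allocations that money can make both EQ and EF, for additive and general valuations respectively. Aziz also shows that the minimum payment has no efficient multiplicative approximation unless $\mathrm{P}=\mathrm{NP}$. Hosseini, Pathak, Xia and Zhang \cite{HPXZ} study normalized binary goods without money. They show that the ``up to one good'' relaxations of EF and EQ are compatible for at most seven agents, and can be incompatible for 113. For the subsidy in this class, we know of no published lower bound superlinear in $n$, and no published upper bound polynomial in $n$ alone.

Our tools come from discrepancy theory, which Manurangsi and Suksompong \cite{MS} applied to fair division among groups. Pairs of agents with complementary approval sets appear in lower bounds for that problem; see \cite{Dup}. Lemma~\ref{lem:signs} is an elementary discrete relative of Kashin's embedding of $\ell_2$ into $\ell_1$ \cite{Kashin}. Our reduction amplifies a set-splitting gap by a sign matrix, following Charikar, Newman and Nikolov \cite{CNN}. Our rounding applies the Gram--Schmidt walk \cite{BDGL} one binary digit at a time, in the manner of \cite{LSV}. Bansal \cite{Bansal} gives a related rounding with variance-dependent concentration.

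\section{Preliminaries}

An instance has agents $N=[n]$, a set $M$ of $m$ goods, and valuations $v_i$ with $v_i(\emptyset)=0$ and marginal values in $[0,1]$. It is \emph{restricted additive} if each good $e$ has a weight $w(e)\in(0,1]$ and each agent $i$ \emph{approves} a set $L_i\subseteq M$, with $v_i(B)=w(B\cap L_i)$. It is \emph{binary additive} if all weights are one.

An instance is \emph{normalized} if $v_i(M)$ is the same number $V$ for all $i$. Dividing values and payments by $V>0$ gives the convention $v_i(M)=1$ of \cite{WW}. We keep the scale on which their bounds $n-1$ and $(n-1)m$ are stated.

An \emph{allocation} $\A=(A_1,\dots,A_n)$ partitions $M$, so no good may be discarded. A \emph{fractional allocation} is a matrix $x\ge0$ with $\sum_jx_{je}=1$ for all $e$. We write $v_i(x_j)=\sum_ev_i(e)x_{je}$.

\subsection{Fairness Notions}

\begin{definition}[EQ and EF with Payments]
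An allocation $\A$ with payments $p_1,\dots,p_n\ge0$ is EQ if $v_i(A_i)+p_i=v_j(A_j)+p_j$ for all $i,j$. It is EF if $v_i(A_i)+p_i\ge v_i(A_j)+p_j$ for all $i,j$.
\end{definition}

\begin{definition}[Admissible Allocation]
An allocation is \emph{admissible} if one payment vector makes it both EQ and EF. Its \emph{subsidy} is the least total of such a vector. The least subsidy of an admissible allocation is denoted by $\OPT$.
\end{definition}

These allocations are called ``equitable-convertible and envy-freeable'' in \cite{WW}. We call $v_j(A_j)$ the \emph{own value} of $j$, and write $\Lambda=\max_jv_j(A_j)$.

\begin{lemma}[\cite{Aziz,WW}]\label{lem:char}
An allocation is admissible if and only if $v_i(A_j)\le v_j(A_j)$ for all $i,j$. Its subsidy is then $\sum_j(\Lambda-v_j(A_j))$.
\end{lemma}

Indeed, EQ brings all agents to a common utility of at least $\Lambda$. Substituting the EQ equations into the EF inequalities gives the stated condition.

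\section{Bounding Subsidy for Normalized Valuations}

\subsection{The Lower Bound}

We need a small family of tests that detects every uneven vector. Let $q$ be even. A vector in $\{\pm1\}^q$ is \emph{balanced} if its entries sum to zero. For $z\in\mathbb{Z}^q$, define
\[
D(z)=\max_{\mathcal P}\Big(\sum_{\{a,a'\}\in\mathcal P}(z_a-z_{a'})^2\Big)^{1/2},
\]
where $\mathcal P$ ranges over the partitions of $[q]$ into pairs. Pairing each nonzero entry with a zero shows that
\begin{equation}\label{eq:sparse}
D(z)^2\ge\|z\|_1\quad\text{if at least half of the entries of $z$ are zero.}
\end{equation}

\begin{lemma}\label{lem:signs}
Draw $1024q$ balanced vectors $g_r$ independently and uniformly. With probability at least $1-3^{-q}$, every $z\in\mathbb{Z}_{\ge0}^q$ with $\|z\|_1\le3q$ satisfies $\sum_r|\langle g_r,z\rangle|\ge4qD(z)$.
\end{lemma}

\begin{proof}
Fix $z$ with $D=D(z)>0$ and a pairing that attains $D$. Let $g$ be a uniform balanced vector. Call a pair \emph{mixed} if $g$ gives it two different signs, which happens with probability at least $1/2$. Let $W$ be the sum of $(z_a-z_{a'})^2$ over the mixed pairs. Since $W\le D^2$ and $\E W\ge D^2/2$, we have $\Pr[W\ge D^2/4]\ge1/3$.

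Condition on the set of mixed pairs and on the signs outside them. The mixed pairs are then oriented independently and uniformly. Hence $\langle g,z\rangle=c+R$, where $c$ is fixed, $R$ is symmetric, $\E R^2=W$ and $\E R^4\le3W^2$. The Paley--Zygmund inequality gives $\Pr[R^2\ge W/4]\ge3/16$. By symmetry, $|c+R|\ge\sqrt W/2$ with probability at least $3/32$. Thus, unconditionally,
\[
\Pr\big[|\langle g,z\rangle|\ge D/4\big]\ge1/32.
\]
By the Chernoff bound, at least $16q$ of the vectors $g_r$ satisfy $|\langle g_r,z\rangle|\ge D/4$, except with probability $e^{-4q}$. There are $\binom{4q}{q}\le16^q$ choices of $z$, and $16e^{-4}<1/3$.
\end{proof}

\paragraph{The construction.}
The goods form disjoint sets $S,F,X_0,X_1,\dots,X_d$, and we put $X=X_1\cup\dots\cup X_d$. Goods in $S$ are called \emph{seeds}. For each $r\in[d]$, a \emph{test} splits $S$ into equal halves $P_r$ and $Q_r$. Valuations are binary additive, and there are three kinds of agents.
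\begin{itemize}
\item For each $r$, one \emph{inspector} approves $F\cup P_r\cup X_r$ and another approves $F\cup Q_r\cup X_r$.
\item One \emph{watcher} approves $X_0\cup X$.
\item All remaining agents are \emph{ordinary} and approve $F\cup S$.
\end{itemize}
For $B\subseteq S$, let $\disc(B)=\sum_r\big||B\cap P_r|-|B\cap Q_r|\big|$.

We obtain tests from a partition of $S$ into $q$ equal \emph{cells}. Each vector of Lemma~\ref{lem:signs} gives one test, whose halves are the unions of its positive and of its negative cells. When the conclusion of the lemma holds and $z$ lists the numbers of seeds of $B$ in the cells,
\begin{equation}\label{eq:disc}
\disc(B)\ge4qD(z)\quad\text{whenever }|B|\le3q.
\end{equation}

Intuitively, an ordinary agent needs seeds to be allowed to hold goods of $X$. A small set of seeds is uneven, so the inspectors do not let her use it fully. A large set may be even, but then the watcher does not let her use it fully.

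\begin{lemma}\label{lem:gadget}
In an admissible allocation, every bundle contains at most $\Lambda$ goods of $X$. If $j$ is ordinary and $B=A_j\cap S$, then $|A_j\cap X|\le\frac12\big(d|B|-\disc(B)\big)$.
\end{lemma}

\begin{proof}
The first claim is Lemma~\ref{lem:char} with the watcher as $i$. Taking the two inspectors of test $r$ as $i$ gives $|A_j\cap X_r|\le\min\{|B\cap Q_r|,|B\cap P_r|\}$. Summing over $r$ gives the second claim.
\end{proof}

\begin{theorem}\label{thm:lower}
For all $n\ge2$ and $m\ge1$, there is a normalized binary additive instance with $n$ agents, $m$ goods and
\[
\OPT\ge2^{-37}\,n\cdot\min\{m^{4/7},n^{4/3}\}.
\]
\end{theorem}

\begin{proof}
It suffices to use at most $m$ goods, since we can add goods that nobody approves. Let $\mu=\min\{m^{1/7},n^{1/3}\}$. If $\mu<2^9$, one good approved by everybody gives $\OPT=n-1\ge2^{-37}n\mu^4$.

Otherwise, choose an even integer $b$ with $\mu/2^9\le b\le\mu/2^8$, and put $q=b^2$. Take $|S|=2^{11}b^5$ seeds in $q$ equal cells, and $d=1024q$ tests satisfying \eqref{eq:disc}. Set
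\[
V=d|S|/2=2^{20}b^7,\qquad |F|=V-|S|,\qquad X_0=\emptyset,\qquad |X_r|=|S|/2\quad(r\in[d]).
\]
Every agent approves exactly $V$ goods, and there are $2V\le m$ goods. We also have $n\ge2^{24}b^3>2d+1$, so there are enough agents.

We claim that every admissible allocation has $\Lambda\ge q^2$. Suppose that $\Lambda<q^2$, and consider an ordinary agent $j$ with seed set $B$.

\textbf{Case 1:} $|B|\le q/2$. By \eqref{eq:sparse} and \eqref{eq:disc}, $\disc(B)\ge4q\sqrt{|B|}\ge4b|B|$. Lemma~\ref{lem:gadget} gives $|A_j\cap X|\le(d/2-2b)|B|$.

\textbf{Case 2:} $|B|>q/2$. Lemma~\ref{lem:gadget} gives $|A_j\cap X|<q^2<2q|B|\le(d/2-2b)|B|$.

The ordinary agents thus hold at most $(d/2-2b)|S|=|X|-2b|S|$ goods of $X$. The other $2d+1\le4096q$ agents hold at least $2b|S|=4096q^3$ of them. One of these agents holds at least $q^2>\Lambda$, contradicting Lemma~\ref{lem:gadget}. This proves the claim.

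Own values sum to at most $2V$. The subsidy is therefore at least
\[
nb^4-2^{21}b^7\ge nb^4/2\ge2^{-37}n\mu^4.\qedhere
\]
\end{proof}

\subsection{When There Are Many Goods}

We now prove an upper bound that does not depend on $m$. We begin with two tools, neither of which needs normalization. The \emph{excess} of agent $i$ in an allocation is
\[
E_i=\sum_{j}\max\{0,\,v_i(A_j)-v_j(A_j)\}.
\]

\begin{lemma}[Repair]\label{lem:repair}
Let valuations be restricted additive.
\begin{enumerate}
\item[(i)] Moving a good from an agent who does not approve it to one who does increases none of the differences $v_i(A_j)-v_j(A_j)$.
\item[(ii)] Any allocation can be made admissible in polynomial time so that no own value falls, and that of each agent $i$ rises by at most $E_i+n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The giver's own value is unchanged, and nobody's value for her bundle rises. The receiver's own value rises by $w(e)$, and nobody's value for her bundle rises by more.

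(ii) While $v_i(A_j)>v_j(A_j)$ for some $i,j$, the bundle $A_j$ contains a good $e\in L_i\setminus L_j$. Move it to $i$. This lowers $v_i(A_j)-v_j(A_j)$ by $w(e)$. By (i), the total weight moved from $j$ to $i$ is at most one more than the initial positive part of this difference. A moved good belongs to an approver and never moves again.
\end{proof}

The second tool uses the Gram--Schmidt walk \cite[Theorem 1.3]{BDGL}. Given vectors $y_\pi$ of Euclidean norm at most one, this polynomial-time algorithm samples signs $\chi_\pi\in\{\pm1\}$ such that
\begin{equation}\label{eq:gs}
\E\exp\Big\langle\theta,\sum_\pi\chi_\pi y_\pi\Big\rangle\le\exp(20\|\theta\|^2)\quad\text{for every vector }\theta.
\end{equation}
Put $C=1280$ and $\ell=\lceil\log_2(n^2m)\rceil$. Call a fractional allocation \emph{dyadic} if its entries are multiples of $2^{-\ell}$. Any fractional allocation can be made dyadic by rounding down $n-1$ shares of each good and giving the rest to the last agent. This changes each entry by at most $1/(nm)$. It therefore changes each $v_j(x_j)$, and each $v_i(x_j)-v_j(x_j)$, by at most $1/n$.

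\begin{lemma}[Rounding]\label{lem:round}
Let $x$ be dyadic, and let $u_{je}$ $(j\in N,\ e\in M)$ be vectors with $\|u_{je}\|^2\le3$. In polynomial time we can sample an allocation, with indicator matrix $\xi$, such that
\begin{enumerate}
\item[(i)] $\E\exp\big\langle\theta,\sum_{j,e}(\xi_{je}-x_{je})u_{je}\big\rangle\le\exp(C\|\theta\|^2)$ for every $\theta$;
\item[(ii)] $\E\exp(\lambda\langle f,\xi-x\rangle)\le\exp(C\lambda^2\langle f,x\rangle)$ for every $f\in[0,1]^{N\times M}$ and $|\lambda|\le1/C$.
\end{enumerate}
\end{lemma}

\begin{proof}
We build fractional allocations $x^\ell=x,\ x^{\ell-1},\dots,x^0=\xi$ such that $2^tx^t$ is integral. For $t\ge1$ and each good $e$, the number of agents $j$ with $2^tx^t_{je}$ odd is even. Pair these agents.

To a pair $\pi=(j,j',e)$, assign the vector $y_\pi=\frac14(u_{je}-u_{j'e},\,\mathbf 1_\pi)$, where $\mathbf 1_\pi$ is the unit vector in a new coordinate belonging to $\pi$. Then $\|y_\pi\|^2\le13/16$. Sample the signs of all pairs together by \eqref{eq:gs}. Obtain $x^{t-1}$ by adding $2^{-t}\chi_\pi$ to $x^t_{je}$ and subtracting it from $x^t_{j'e}$.

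Conditioned on the earlier steps, this step contributes a factor of at most $\exp(320\cdot4^{-t}\|\theta\|^2)$ to the expectation in (i). Multiplying over $t$ proves (i).

For (ii), each paired entry is at least $2^{-t}$, so
\[
\sum_\pi(f_{je}-f_{j'e})^2\le\sum_\pi(f_{je}+f_{j'e})\le2^t\langle f,x^t\rangle.
\]
Applying \eqref{eq:gs} in the new coordinates gives, for every real $\nu$,
\[
\E\big[\exp(\nu\langle f,x^{t-1}\rangle)\mid x^t\big]\le\exp\big((\nu+320\cdot2^{-t}\nu^2)\langle f,x^t\rangle\big).
\]
Let $\nu_0=\lambda$ and $\nu_t=\nu_{t-1}+320\cdot2^{-t}\nu_{t-1}^2$. By induction, $\lambda\le\nu_t\le\lambda+C\lambda^2(1-2^{-t})$, and in particular $|\nu_t|\le2|\lambda|$. Hence
\[
\E\exp(\lambda\langle f,\xi\rangle)\le\exp(\nu_\ell\langle f,x\rangle)\le\exp\big((\lambda+C\lambda^2)\langle f,x\rangle\big).\qedhere
\]
\end{proof}

Our algorithm starts from the equal division of every good. Goods on which many agents disagree with $j$ cause large rounding errors in her bundle. Since many agents disagree, however, we can also tilt her share of these goods at little cost to any one of them. The tilt creates a margin that covers the error.

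\paragraph{Tilt-and-Round Algorithm.}
Let $\kappa=\lceil n^{1/3}\rceil$ and $\varepsilon=1/(2\kappa n)$.
\begin{enumerate}
\item \emph{Select.} For each $j$, start with $H_j=\emptyset$. For $i\ne j$, let $a_{ji}=\varepsilon\,w(H_j\cap(L_i\triangle L_j))$. Say that $i$ is \emph{open for $j$} if $a_{ji}<\kappa^2$, and \emph{closed} otherwise. While some $e\notin H_j$ lies in $L_i\triangle L_j$ for at least $\kappa^2$ open agents $i$, record a set $R_{je}$ of exactly $\kappa^2$ such agents and add $e$ to $H_j$. Below, all these terms refer to the final sets $H_j$.
\item \emph{Tilt.} Start with $x_{je}=1/n$. For every $j$, $e\in H_j$ and $i\in R_{je}$, exactly one of $i,j$ approves $e$. Transfer a share $\varepsilon/\kappa^2$ of $e$ to that agent from the other.
\item \emph{Round.} Make $x$ dyadic and apply Lemma~\ref{lem:round} with the following vectors $u_{je}\in\mathbb{R}^{N\times N}$. Entry $(j,j)$ is $v_j(e)$. Entry $(j,i)$ is $(v_i(e)-v_j(e))/\sqrt n$ if $i$ is closed for $j$. It is $(v_i(e)-v_j(e))/\kappa$ if $i$ is open for $j$ and $e\notin H_j$. All other entries are zero.
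\item \emph{Repair.} Apply Lemma~\ref{lem:repair}(ii).
\end{enumerate}

\begin{proposition}\label{prop:many}
For normalized restricted additive valuations, the algorithm returns an admissible allocation in polynomial time. With probability at least $3/4$, all own values are within $O(n^{4/3})$ of $V/n$, and so the subsidy is $O(n^{7/3})$.
\end{proposition}

\begin{proof}
\textbf{The tilted allocation.}
An agent takes part in at most $\kappa^2+n$ transfers of any one good. Their total size is at most $\varepsilon+n\varepsilon/\kappa^2\le1/n$. Thus $0\le x_{je}\le2/n$ after Step 2.

Approvers only receive, and other agents only give. If $e\in H_j$, the share of $j$ moves by at least $\varepsilon$. Normalization gives $w(L_j\setminus L_i)=w(L_i\setminus L_j)$, and so
\begin{equation}\label{eq:margin}
v_j(x_j)-v_i(x_j)\ge a_{ji}.
\end{equation}
Agent $i$ is put in $R_{je}$ only while she is open for $j$. Hence $\varepsilon\sum_{e:\,i\in R_{je}}w(e)\le\kappa^2+\varepsilon\le2\kappa^2$. The transfers of an ordered pair $(j,i)$ therefore move total weight at most two. Consequently, $V/n\le v_j(x_j)\le V/n+4n$.

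\textbf{The excesses after rounding.}
From now on $x$ is the dyadic allocation, whose entries are at most $3/n$. Each of the three kinds of entries of $u_{je}$ contributes at most one to $\|u_{je}\|^2$. For the open agents, this follows from the stopping rule of Step 1. So Lemma~\ref{lem:round} applies.

Fix $i$ and $J\subseteq N\setminus\{i\}$. For the allocation $\A$ produced by Step 3, put
\[
Z=\sum_{j\in J}\big(v_i(A_j)-v_j(A_j)\big),\qquad a=\sum_{j\in J}a_{ji}.
\]
For $j\in J$, let $\theta_{ji}=\sqrt n$ if $i$ is closed for $j$, and $\theta_{ji}=\kappa$ otherwise. The other entries of $\theta$ are zero. In the closed case $n\le\kappa^3\le\kappa a_{ji}$, so
\[
\|\theta\|^2\le n\kappa^2+\kappa a.
\]
If $j\in J$, $i$ is open for $j$ and $e\in H_j$, let $f^+_{je}$ and $f^-_{je}$ be the positive and negative parts of $v_i(e)-v_j(e)$. Otherwise let both be zero. Then
\[
\langle f^++f^-,x\rangle\le\frac3n\cdot\frac a\varepsilon=6\kappa a.
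\]
For all $j\in J$ and all $e$, we have $v_i(e)-v_j(e)=\langle\theta,u_{je}\rangle+f^+_{je}-f^-_{je}$. Using \eqref{eq:margin} and allowing for the dyadic perturbation,
\[
Z\le1-a+\Big\langle\theta,\sum_{j,e}(\xi_{je}-x_{je})u_{je}\Big\rangle+\langle f^+,\xi-x\rangle-\langle f^-,\xi-x\rangle.
\]
Take $\lambda=1/(21C\kappa)$. H\"older's inequality for the three random terms and Lemma~\ref{lem:round} give
\[
\E\,e^{\lambda(Z-1)}\le\exp\big(-\lambda a+3C\lambda^2(n\kappa^2+7\kappa a)\big)=\exp(3C\lambda^2\kappa^2n)\le e^n.
\]
Thus $\Pr[Z>1+84C\kappa n]\le e^{-3n}$.

\textbf{The own values.}
Apply Lemma~\ref{lem:round}(i) with $\theta$ equal to plus or minus the unit vector at $(j,j)$. This gives
\begin{equation}\label{eq:own}
\Pr\big[|v_j(A_j)-v_j(x_j)|>C+3n\big]\le2e^{-3n}.
\end{equation}
Over all choices of $(i,J)$ and $j$, the total failure probability is at most $(n2^{n-1}+2n)e^{-3n}<1/4$. Since $E_i$ is the maximum of $Z$ over $J$, outside this event every excess is $O(n^{4/3})$ and every own value is $V/n\pm O(n)$. Lemma~\ref{lem:repair}(ii) completes the proof.
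\end{proof}

\subsection{When There Are Few Goods}

If $m$ is small, we run the algorithm on a subset of the agents. We choose this subset so that the goods approved outside it can be given to approvers without overloading anyone.

\begin{theorem}\label{thm:upper}
Every normalized restricted additive instance has $\OPT=O(n\min\{m^{4/7},n^{4/3}\})$. A randomized polynomial-time algorithm finds an admissible allocation within this bound with probability at least $3/4$.
\end{theorem}

\begin{proof}
Let $k=\lceil m^{3/7}\rceil$. If $n\le k$, then $n^{4/3}=O(m^{4/7})$ and Proposition~\ref{prop:many} suffices. Suppose that $n>k$, so that the minimum is $m^{4/7}$.

Scan the goods. \emph{Reserve} each one for an approver whose reserved weight is still below $m^{4/7}$, if there is such an agent. Call an agent \emph{full} if her final reserved weight is at least $m^{4/7}$. At most $k$ agents are full, and only full agents approve unreserved goods. No reserved weight exceeds $m^{4/7}+1$.

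Choose a set $N'$ of exactly $k$ agents that contains all full agents. Allocate $M$ among $N'$ by Proposition~\ref{prop:many}. With probability at least $3/4$, all own values are at most $m/k+O(k^{4/3})=O(m^{4/7})$. Now move every reserved good whose holder does not approve it to the agent for whom it is reserved. Own values remain $O(m^{4/7})$. It remains to check that $v_i(A_j)\le v_j(A_j)$ for all $i,j\in N$.

\textbf{Case 1:} $i,j\in N'$. The inequality held before the moves, and Lemma~\ref{lem:repair}(i) preserves it.

\textbf{Case 2:} $j\notin N'$. Agent $j$ approves every good in her bundle.

\textbf{Case 3:} $i\notin N'$. Every good that $i$ approves is reserved, and so is now approved by its holder.

The allocation is therefore admissible, with subsidy at most $n\Lambda=O(nm^{4/7})$.
\end{proof}

\subsection{Beyond Restricted Additive Valuations}

Two elementary examples show that Theorem~\ref{thm:upper} extends to neither of the larger classes considered in \cite[Section 5.2]{WW}.

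\begin{proposition}\label{prop:beyond}
Let $n\ge3$ and $m\ge2$. Some normalized additive instance has $\OPT\ge(n-2)(m-1)/2$. If $m$ is even, some normalized matroid rank instance has $\OPT\ge(n-2)m/2$.
\end{proposition}

\begin{proof}
Let agent 1 value one good $e$ at zero and the rest at one. Let all other agents value $e$ at one and the rest at $1-1/(m-1)$. By Lemma~\ref{lem:char}, only agent 1 and the holder of $e$ can have nonempty bundles. Agent 1 values one of these bundles at $(m-1)/2$ or more. So $\Lambda\ge(m-1)/2$, and at least $n-2$ agents are paid $\Lambda$.

For the second instance, fix a set $Y$ of $m/2$ goods. Let $v_1(B)=\min\{|B|,m/2\}$, and let $v_j(B)=|B\cap Y|$ for $j\ne1$. If agent 1 holds all of $M\setminus Y$, then $\Lambda=m/2$. Otherwise some $j\ne1$ has $v_j(A_j)<|A_j|$, and $v_1(A_j)\le v_j(A_j)$ again forces $\Lambda=m/2$. Own values sum to at most $m$, which gives the bound.
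\end{proof}

\section{Approximating the Minimum Subsidy without Normalization}

With arbitrary totals, a binary instance can need $(n-1)m$. We therefore compare an algorithm with the optimum of the given instance.

\subsection{The Lower Bound}

We use the following bounded-occurrence form of Guruswami's theorem on set splitting \cite{Gur}; see also \cite{CNN}. A four-element set of variables is \emph{split} by a $\pm1$ assignment if its values sum to zero. There are constants $h\in\mathbb N$ and $\varphi\in(0,1]$ with the following property. Given a family of four-element sets in which each variable occurs at most $h$ times, it is NP-hard to distinguish between
\begin{itemize}
\item \textsc{Yes}: some assignment splits all the sets, and
\item \textsc{No}: every assignment leaves at least a $\varphi$ fraction of the sets unsplit.
\end{itemize}

\begin{theorem}\label{thm:hard}
There is a constant $c>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm distinguishes binary additive instances with $\OPT=0$ from those with $\OPT\ge cn^{5/2}$. Here the instances need not be normalized.
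\end{theorem}

\begin{proof}
Let the family have $s$ variables. By deleting unused variables and taking disjoint copies, we may assume that $s$ is a large multiple of four and that there are at least $s/4$ sets. Greedily divide the family into at most $4h$ \emph{classes} of pairwise disjoint sets.

\textbf{The instance.}
We use the construction preceding Lemma~\ref{lem:gadget}. There are two seed types $(p,+)$ and $(p,-)$ for each variable $p$, and all types have equally many seeds. We use the following partitions of the seeds into equal cells.
\begin{itemize}
\item The \emph{variable partition} has $s$ cells, each containing the two types of one variable.
\item Each class gives a partition into $s/2$ cells of four types. A set $K$ in the class gives the cells $K\times\{+\}$ and $K\times\{-\}$. The variables not covered by the class are paired, and the four types of each pair form a cell.
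\end{itemize}
Sample tests for each partition by Lemma~\ref{lem:signs}. With probability $1-o(1)$, inequality \eqref{eq:disc} holds for all these partitions. Let $d=\Theta(s)$ be the total number of tests.

Take $k=2d$ ordinary agents and $d$ seeds of each type. Thus $|S|=ks$ and $n=4d+1=\Theta(s)$. With $U=ds/2$, set
\[
|F|=k(U-s),\qquad |X_0|=U,\qquad |X_r|=ks/2+2U\quad(r\in[d]).
\]
The instance has $O(s^3)$ goods.

\textbf{The \textsc{Yes} case.}
Give half of the ordinary agents one seed per variable according to a splitting assignment. Give the other half seeds according to its negation. Each of these seed sets meets all cells of any one partition equally often. It therefore has $s/2$ seeds in each $P_r$ and each $Q_r$.

Give each ordinary agent also $U-s$ goods of $F$ and $s/2$ goods of each $X_r$ with $r\in[d]$. Give each inspector $U$ goods of her set $X_r$, and give $X_0$ to the watcher. All own values equal $U$, and nobody values any bundle above $U$. Hence $\OPT=0$.

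\textbf{Discrepancy in the \textsc{No} case.}
We claim that, for a constant $\gamma\in(0,1]$ depending only on $h$ and $\varphi$,
\begin{equation}\label{eq:no}
\disc(B)\ge2\gamma\sqrt s\,|B|\quad\text{for all }B\subseteq S\text{ with }|B|\le3s/2.
\end{equation}
Every partition has $q\ge s/2$ cells. By \eqref{eq:disc}, it suffices to find one whose count vector $z$ satisfies $D(z)^2=\Omega(|B|)$. Let $\sigma_p$ be the number of seeds of variable $p$ in $B$, and put $\beta=\varphi/(8h)$.

\textbf{Case 1:} at least $s/2$ entries of $\sigma$ are zero. Then \eqref{eq:sparse} applies to the variable partition.

\textbf{Case 2:} fewer than $s/2$ entries are zero, and at least $\beta s$ entries differ from one. At most $3s/4$ entries exceed one, so no value occurs more than $(1-\beta)s$ times. Pair the $t$-th smallest entry with the $t$-th largest. The two differ for all $t\le\beta s/2$, so $D(\sigma)^2\ge\lfloor\beta s/2\rfloor$.

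\textbf{Case 3:} fewer than $\beta s$ entries differ from one. Give each variable with $\sigma_p=1$ the sign of its seed, and give the others arbitrary signs. At least $\varphi s/4-h\beta s=\varphi s/8$ sets are unsplit and contain only variables with $\sigma_p=1$. Some class contains at least $\varphi s/(32h)$ of these sets. For each such set $K$, the cells $K\times\{+\}$ and $K\times\{-\}$ have different counts. The partition of this class thus has $D(z)^2\ge\varphi s/(32h)$.

Since $|B|\le3s/2$, the three cases prove \eqref{eq:no}.

\textbf{Subsidy in the \textsc{No} case.}
We show that every admissible allocation has $\Lambda-U=\Omega(s^{3/2})$. This is clear if $\Lambda>5U/4$, because $U=\Theta(s^2)$. Otherwise, every ordinary agent $j$ with seed set $B$ satisfies
\[
|A_j\cap X|\le(d/2-\gamma\sqrt s)|B|.
\]
For $|B|\le3s/2$, this follows from \eqref{eq:no} and Lemma~\ref{lem:gadget}. For larger $B$, it follows from $|A_j\cap X|\le5ds/8<5d|B|/12$ and $\gamma\sqrt s\le d/12$.

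The other $2d+1$ agents must therefore hold at least $2dU+\gamma ks^{3/2}$ goods of $X$. Each holds at most $\Lambda$ of them, so
\[
(2d+1)(\Lambda-U)\ge\gamma ks^{3/2}-U=d\,(2\gamma s^{3/2}-s/2).
\]
This gives $\Lambda-U=\Omega(s^{3/2})$. The own values of the ordinary agents sum to at most $|F|+|S|=kU$. These agents alone are therefore paid at least $k(\Lambda-U)=\Omega(n^{5/2})$.
\end{proof}

\subsection{The Upper Bound}

\begin{theorem}\label{thm:approx}
For restricted additive valuations, a randomized polynomial-time algorithm returns an admissible allocation whose subsidy is at most $\OPT+O(n^{5/2})$ with probability at least $3/4$.
\end{theorem}

\begin{proof}
Solve the following linear program over fractional allocations $x$ and numbers $y$:
\[
\text{minimize }\ ny-\sum_jv_j(x_j)\qquad\text{subject to }\ v_i(x_j)\le v_j(x_j)\le y\quad(i,j\in N).
\]
By Lemma~\ref{lem:char}, its value is at most $\OPT$. Apply Steps 3 and 4 of the Tilt-and-Round Algorithm to an optimal $x$, treating every $i\ne j$ as closed for $j$.

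Fix $i$ and $J$, and define $Z$ and $\theta$ as in the proof of Proposition~\ref{prop:many}. Now $\|\theta\|^2\le n^2$, and the constraints of the program give
\[
Z\le1+\Big\langle\theta,\sum_{j,e}(\xi_{je}-x_{je})u_{je}\Big\rangle.
\]
Lemma~\ref{lem:round}(i), applied to $\theta/\sqrt n$, yields $\Pr[Z>1+(C+3)n^{3/2}]\le e^{-3n}$. Inequality \eqref{eq:own} holds as before. By the same union bound, with probability at least $3/4$ all excesses are $O(n^{3/2})$ and rounding changes each own value by $O(n)$. After the repair, each own value is within $O(n^{3/2})$ of its value in the program. The subsidy thus exceeds the value of the program by at most $O(n^{5/2})$.
\end{proof}

\section{Conclusion and Future Work}

For normalized binary or restricted additive goods, the bound $(n-1)m$ for EQ with EF improves to order $n\min\{m^{4/7},n^{4/3}\}$, and no further. Without normalization, the best additive error achievable in randomized polynomial time has order $n^{5/2}$, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Our constants are far from sharp, so the exact worst case for a small number of agents remains open. It would also be useful to replace the random tests by explicit ones, which would make the reduction deterministic, and to derandomize the two algorithms.

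\end{document}
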